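# Beyond One Layer: The Expressive Power of Equivariant T-Spectral Hypergraph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

T-Spectral hypergraph networks convolve along axes indexed by the nodes, so their output can depend on how the nodes are numbered. We study what they can compute when it does not. Suppose a network with a sum readout is equivariant on all hypergraphs of a given order. Without padding, replacing its adjacency tensor by the weighted clique expansion leaves its output unchanged, whatever its depth, width and activations. With reflection padding, and with zero among the admissible features, it is no stronger than node–hyperedge message passing. In both cases we find the exact separating power of stacks of such networks. Excluding the zero feature reverses the conclusion. At order three, a padded network then identifies, under every labelling, each component of bounded size whose clique expansion has distinct rows, provided the padded length has no small prime factor. For continuous unpadded networks with mean readouts, we also bound all separation beyond the clique expansion by the sensitivity to relabelling disjoint copies of the input. Finally, we prove the conjecture that, up to scale, the slice sum is the only equivariant fixed linear readout of one unpadded, unnormalised layer at every order.

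## 1 Introduction

Requiring a T-Spectral network to ignore the node numbering restricts the structure it can use, and the restriction depends on how its tensors are padded. These networks filter signals by the t-product with an adjacency tensor (Kilmer and Martin, 2011; Banerjee et al., 2017; Wang et al., 2025). Their purpose is to retain the group relations that a clique expansion discards.

Anonymous (2026) analysed a single linear layer. The unpadded, *released* layer with its sum readout reduces to a weighted clique expansion $\bar A$. The reflection-padded, *printed* layer retains higher-order terms. The reduction uses the fact that summing a convolution factorises it, so one activation before the sum defeats the argument. This leaves open whether deep t-product networks can be independent of the labels and still use more structure than message passing does.

We derive the collapse from equivariance itself. A t-product network scans the sequence of all node features through a finite window, and relabelling distant nodes rearranges that sequence. A sum of window statistics that survives every rearrangement is determined by its values on constant windows. On constant windows, the unpadded t-product is multiplication by $\bar A$. Our contributions are:

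1. **Collapse at every depth** (§3). A released network that is equivariant on all hypergraphs of its order equals the same network run with $\bar A$ in place of the tensor. Its activations need not be continuous. Equivariance on one hypergraph suffices if that hypergraph is large relative to the receptive field.
2. **What padding adds** (§4). If zero is an admissible feature, stacks of equivariant printed networks have exactly the power of a colour refinement that is no stronger than node–hyperedge message passing. If zero is excluded, a printed network identifies bounded components with distinct rows of $\bar A$ under every labelling, and so exceeds any given Weisfeiler–Leman level. This last result is for order three and padded lengths without small prime factors.
3. **A bound without equivariance** (§5). One ordering of many disjoint copies of an input makes every continuous released network with mean readouts collapse in the limit.
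4. **Fixed readouts at every order** (§6). We prove Conjecture 1 of Anonymous (2026) for all $N\ge M\ge3$. It was proved there for $M=3$, $N\ge5$, and checked by enumeration for $M\le5$, $N\le6$.

## 2 Background: deep T-Spectral networks

**The adjacency tensor.** Let $H$ be a hypergraph without repeated hyperedges on a set $V$ of $N$ nodes. Its order $M\ge3$ is its largest hyperedge size, and $T=M-2$. The tensor $A$ spreads mass $|e|$ evenly over the $M$-tuples whose set of entries is the hyperedge $e$. We write its entries as $A[i,j,a]$ with $a\in V^T$, and put $\bar A[i,j]=\sum_aA[i,j,a]$. Unless a statement says "unnormalised", it also holds when $A[i,j,a]$ is divided by the degree of $i$.

**The two t-products.** Encoded features $x_v$ lie in a set $\Sigma\subseteq\mathbb R^d$. The post-ReLU setting is $\Sigma=\mathbb R^d_{\ge0}$. A *labelling* is a bijection $\pi:V\to[N]=\{1,\dots,N\}$. It defines a *tube word* $(y_k)_{k\in\mathbb Z}$ with $y_{\pi(v)}=x_v$.

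In the released convention $y$ has period $N$. In the printed convention $y$ is even, has period $2N+1$, and has $y_0=0$. For $k\in\mathbb Z^T$, the respective products are

$$
(A*h)[i,k]=\sum_{j,a}A[i,j,a]\,h[j,k-\pi(a)],\qquad
(A*h)[i,k]=2^{-T}\!\!\sum_{\varepsilon\in\{\pm1\}^T}\sum_{j,a}A[i,j,a]\,h[j,k-\varepsilon\odot\pi(a)]. \tag{1}
$$

**Networks.** A network of depth $L\ge1$ is a list of arbitrary vector-valued maps $\phi_0,\dots,\phi_L$. It computes

$$
h^0[j,k]=\phi_0(x_j,y_{k_1},\dots,y_{k_T}),\quad
h^{l}[j,k]=\phi_l\big(h^{l-1}[j,k],(A*h^{l-1})[j,k]\big),\quad
Z_i=\sum_{k\in[N]^T}h^L[i,k]. \tag{2}
$$

The usual interaction signal takes $\phi_0$ to be the entrywise product. In the printed convention, summing over $[N]^T$ removes the padding, and constant factors are absorbed into the maps. The class includes polynomial filters and the skip connections of Wang et al. (2023).

**Definition 1 (Equivariance).** A network is *equivariant at $(H,i)$* if, for each $x:V\to\Sigma$, the output $Z_i$ is the same under all labellings. It is *equivariant* if this holds at every node of every hypergraph of order $M$.

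The *receptive field* $B$ of $i$ is the set of nodes within $L$ hyperedge steps of $i$.

**Two colour refinements.** Both start from the colours $x_i$, and both keep a node's old colour as part of its new one.

- *Pair refinement* records, for each colour, the sum of $\bar A[i,j]$ over the nodes $j$ of that colour.
- *Tensor refinement* records, for each $(M-1)$-tuple of colours, the sum of $A[i,j,a]$ over the tuples $(j,a)$ with those colours. We write $\chi_l(i)$ for its colour after $l$ rounds.

A hyperedge's contribution to either sum is determined by the colour of $i$ and the multiset of colours in the hyperedge. Both tests are therefore bounded by colour refinement of the incidence graph, the usual measure of node–hyperedge message passing (Huang and Yang, 2021).

Two inputs $(H,x,i)$ and $(H',x',i')$ are *pair-equivalent*, or *tensor-equivalent*, if in every round of that test the colour histograms agree and $i,i'$ have the same colour.

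## 3 The released network collapses at every depth

Consider $\sum_k\phi(y_k+y_{k-1})$ with $\phi(0)=0$, on a word with two nonzero letters $u,v$. Distant letters give $2\phi(u)+2\phi(v)$. Adjacent letters give $\phi(u)+\phi(u+v)+\phi(v)$. If order is irrelevant, then $\phi$ is additive and the sum equals $\sum_k\phi(y_k+y_k)$, with the shift erased. The same erasure is valid in every equivariant released network.

**Theorem 1 (Collapse).** *Suppose a released network is either (a) equivariant, or (b) equivariant at $(H,i)$ with $N\ge13TL|B|$. Then, for all $x:V\to\Sigma$,*

$$
Z_i=\sum_{v\in V^T}g^L_v[i],\qquad g^0_v[j]=\phi_0(x_j,x_{v_1},\dots,x_{v_T}),\quad g^l_v[j]=\phi_l\big(g_v^{l-1}[j],(\bar Ag_v^{l-1})[j]\big). \tag{3}
$$

We develop the proof for both conventions, since §4 needs the same tools.

### 3.1 The readout is a polynomial in window counts

Fix $(H,i)$, the features on $B$, and an injection $\pi:B\to[\beta]$. Put $R=L\beta$, and call $\omega_k(y)=(y_{k-R},\dots,y_{k+R})$ a *window*.

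Given $T$ words $y^1,\dots,y^T$, run (2) on $\mathbb Z^T$ starting from $\phi_0(x_j,y^1_{k_1},\dots,y^T_{k_T})$. The final state at $(i,0)$ uses only the labels of $B$, and each layer shifts by at most $\beta$. That state is thus a function $\Phi$ of the $T$ central windows. For a finitely supported signed measure $\mu$ on windows, define

$$
P(\mu)=\sum_{\omega^1,\dots,\omega^T}\Phi(\omega^1,\dots,\omega^T)\,\mu(\omega^1)\cdots\mu(\omega^T).
$$

This is a polynomial of degree at most $T$. For every extension of $\pi$ and of the features to $V$,

$$
Z_i=P(\mu_y),\qquad \mu_y=\sum_{k=1}^N\delta_{\omega_k(y)}. \tag{4}
$$

Adding isolated nodes does not change $P$. In the printed convention, reflecting one word reflects every state along that axis, so $\Phi$ is unchanged. In that convention we identify each window with its reflection.

Fix a *blank* letter $o\in\Sigma$. In the printed convention, assume $0\in\Sigma$ and take $o=0$. Let $\langle v\rangle$ be the point mass at the constant window with letter $v$. Let $\kappa$ be the linear map that sends $\delta_\omega$ to $\langle v\rangle$, where $v$ is the central letter of $\omega$. For a word $u$ with finitely many non-blank letters, put

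$$
m(u)=\sum_{k\in\mathbb Z}\big(\delta_{\omega_k(u)}-\langle o\rangle\big).
$$

Call $u$ *short* if these letters fit into $2R+1$ consecutive positions. Let $\mathcal S$ be the span of the $m(u)$ with $u$ short.

**Lemma 1 (Short words suffice).** *If $y$ has period $p$, then $\sum_{k=1}^p\delta_{\omega_k(y)}-p\langle o\rangle\in\mathcal S$. Moreover $\kappa\mathcal S\subseteq\mathcal S$.*

*Proof.* Let $y^{a,b}$ agree with $y$ on $[a,b]$ and be blank elsewhere. Appending a letter at position $n$ affects only the windows that contain $n$. So for $n>2R$,

$$
m(y^{1,n})-m(y^{1,n-1})=m(y^{n-2R,n})-m(y^{n-2R,n-1})\in\mathcal S .
$$

Hence $m(y^{1,2R+p})-m(y^{1,2R})\in\mathcal S$. In this difference, the windows with centres at most $R$ cancel. The windows of the longer word with centres above $R+p$ cancel the remaining windows of the shorter word, by periodicity. The $p$ windows left over form one period of $y$.

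Taking $p=1$ gives $\langle v\rangle-\langle o\rangle\in\mathcal S$. Elements of $\mathcal S$ have total mass zero, so $\kappa\mathcal S\subseteq\mathcal S$. □

### 3.2 Rearrangement erases the shifts

We use the following consequence of Newton's forward-difference formula:

> (I) A polynomial of degree at most $T$ is zero if it vanishes at all nonnegative integer points with coordinate sum at most $T$.

**Lemma 2 (Rearrangement).** *Suppose that, for lists of at most $2T$ short words, $P(\nu+\sum_\alpha m(u_\alpha))$ depends only on the combined multiset of non-blank letters. Then, for $\eta\in\mathcal S$, the value $P(\nu+\eta)$ depends only on $\kappa\eta$.*

*Proof.* Split a short word $u$ into its last non-blank letter $u^+$ and the remainder $u^-$. For finitely many short words $u_\alpha$, consider the identity

$$
P\Big(\nu+\sum_\alpha t_\alpha m(u_\alpha)\Big)=P\Big(\nu+\sum_\alpha t_\alpha\big(m(u_\alpha^-)+m(u_\alpha^+)\big)\Big).
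$$

It holds by hypothesis for nonnegative integers with $\sum t_\alpha\le T$. By (I), it holds for all real $t$.

Write $\eta=\sum t_\alpha m(u_\alpha)$, and split repeatedly until only one-letter words remain. The coefficient of the word with single letter $v\ne o$ is then the coefficient of $\langle v\rangle$ in $\kappa\eta$. □

Let $X=\sum_{v\in V}\langle x_v\rangle$ be the feature histogram.

**Proposition 1.** *Suppose the network is equivariant, or is equivariant at $(H,i)$ with $N\ge13TR$. Then, for every extension of $\pi$ and of the features,*

$$
Z_i=P(X)\quad\text{(released)},\qquad Z_i=P\big(X+\tfrac12\langle0\rangle-\tfrac12\delta_\omega\big)\quad\text{(printed)}, \tag{5}
$$

*where $\omega=\omega_0(y)$.*

*Proof.* Put $\lambda_N=N\langle o\rangle$ in the released case and $\lambda_N=(N+\frac12)\langle0\rangle-\frac12\delta_\omega$ in the printed case. By Lemma 1, $\mu_y\in\lambda_N+\mathcal S$. In the printed case this uses that one full period has window measure $\delta_\omega+2\mu_y$.

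First let $N\ge13TR$. Keep the letters of $y$ at positions $1,\dots,R$. After them reserve $2T$ slots of length $2R+1$, each preceded by $2R$ blanks, and leave at least $2R$ blanks at the end. This takes $3R+2T(4R+1)\le N$ positions.

Let $\nu\in\lambda_N+\mathcal S$ be the measure (4) when all slots are blank. Filling the slots with short words gives $\nu+\sum m(u_\alpha)$. Two fillings with the same letters differ by a relabelling of nodes outside $B$, so they give the same output. Lemma 2 applies, and since $\kappa^2=\kappa$ it yields

$$
P(\lambda_N+\eta)=P(\lambda_N+\kappa\eta)\qquad(\eta\in\mathcal S). \tag{6}
$$

If the network is equivariant, adding isolated nodes gives (6) for all large $N$, with the same $P$ and $\omega$. Both sides are polynomials in $N$, so (6) holds for every $N$.

Finally take $\eta=\mu_y-\lambda_N$. Then $\kappa\eta=X-N\langle o\rangle$, and (6) becomes (5). □

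*Proof of Theorem 1.* Choose a labelling that sends $B$ to $1,\dots,|B|$, and take $\beta=|B|$. Then $Z_i=P(X)$. On constant words every state is independent of $k$, so the t-product acts as $\bar A$. Expanding $P(X)$ gives (3). □

### 3.3 A size hypothesis is necessary

Take $M=3$, $N=d=10$, the unnormalised tensor, and $\phi_0(x_j,y_k)=x_jy_k^\top$. Then $(A*h^0)[i,k]=x^\top A_i\Pi x$, where $A_i=A[i,\cdot,\cdot]$ and $\Pi$ is a permutation matrix. Using the squared determinant as activation gives $Z_i=10\det(x)^4\det(A_i)^2$ under every labelling.

Let the hyperedges be $\{i,i'\}$ and the triples that join $i$ to the edges of $C_3\sqcup C_5$ and $i'$ to the edges of $C_8$, on eight further nodes. Exchanging these two graphs preserves $\bar A$, but changes $\det A_i$ from nonzero to zero. Equivariance at a single size therefore does not force collapse when the receptive field is the whole hypergraph.

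## 4 What padding adds

In (5), padding leaves one window that need not be constant. What the network can extract from it depends on whether a node can imitate the zero at its centre.

### 4.1 When zero is a feature

**Theorem 2 (Message-passing bound).** *Let $0\in\Sigma$. For each printed network there is a function $G$ such that*

$$
Z_i=G\big(\chi_L(i),\{\!\{x_v:v\in V\}\!\}\big)
$$

*whenever the network is either (a) equivariant, or (b) equivariant at $(H,i)$ with $N\ge26TL|B|^2$.*

A *stack* alternates equivariant networks on $\Sigma=\mathbb R^d_{\ge0}$ with row-wise maps. Each row-wise map may use everything computed so far at its node.

**Corollary 1 (Exact separating power).** *Two inputs of order $M$ are separated by some released stack if and only if they are not pair-equivalent. They are separated by some printed stack if and only if they are not tensor-equivalent.*

Proofs: Appendix A.

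Neither kind of stack exceeds node–hyperedge message passing. On non-uniform hypergraphs both are strictly weaker. With constant features, the nodes of a disjoint pair and triple all receive the same tensor colour, whereas incidence refinement sees the hyperedge sizes.

### 4.2 When the padding is visible

If no node has feature zero, the network can recognise the padded slice. The labels are still not inputs: they act only as shifts, and an adversary may impose additive coincidences among them. The next theorem shows that the structure can be recovered despite such coincidences.

Call a connected component *twin-free* if it has at least two nodes and its rows in $\bar A$ are pairwise distinct.

**Theorem 3 (Identification under every labelling).** *Let $M=3$, let $A$ be unnormalised, and let $0\notin\Sigma$. For every $b$ there are an integer $p_0$ and one printed network with the following property. Suppose $2N+1$ has no prime factor below $p_0$, and $i$ lies in a twin-free component with at most $b$ nodes. Then, under every labelling, $Z_i$ is the one-hot code of the isomorphism class of that component, ignoring features. For $\Sigma=\{1\}$, the usual interaction signal and ReLU perceptrons suffice.*

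Proof: Appendix B.

The depth and width do not depend on $N$, and the arithmetic condition can be met by adding isolated nodes.

A connected cubic graph, viewed at order three, is twin-free: $\bar A$ has diagonal $1$ and all other entries at most $2/3$. For each $k$, Cai et al. (1992) give non-isomorphic connected cubic graphs that the $k$-dimensional Weisfeiler–Leman test does not separate. Add a disjoint triple and isolated nodes to each. Theorem 3 then separates them under every labelling. So without the hypothesis $0\in\Sigma$, no fixed Weisfeiler–Leman level can replace $\chi_L$ in Theorem 2(b).

## 5 Limits of approximate equivariance

A trained network need not be exactly equivariant. We now drop that assumption and enlarge the class. An *extended network* starts from $h[j,k]=x_j$ and appends channels by finitely many operations of four kinds:

- a continuous pointwise map;
- the released t-product;
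- the slice mean $\bar h[j]=N^{-T}\sum_kh[j,k]$;
- a lift $(j,k)\mapsto\bar h[\pi^{-1}(k_r)]$ along an axis $r$.

Its output $F$ is a slice mean. The class includes nonlinear decoders, mean pooling over nodes, and interaction signals rebuilt from hidden features.

Let $nH$ denote $n$ disjoint copies of $H$, features included. The *label sensitivity* $\sigma_F(H,x)$ is the supremum, over all $n$, of the change in one node's output between two labellings of $nH$.

**Theorem 4 (One ordering for all networks).** *Let $(H,x,i)$ and $(H',x',i')$ be pair-equivalent inputs of order $M$ with $q$ nodes each, and let $n=mq^{m-1}$. There are labellings of $nH$ and $nH'$ such that, for every extended network $F$, the outputs at $i$ and $i'$ in corresponding copies differ by $o(1)$ as $m\to\infty$, uniformly over the copies. Consequently, under any labellings of $H$ and $H'$,*

$$
|F(H,x)_i-F(H',x')_{i'}|\le\sigma_F(H,x)+\sigma_F(H',x'). \tag{7}
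$$

Proof: Appendix C.

In the Pasch task of Anonymous (2026), the two query nodes have equal features and equal rows of $\bar A$, but opposite targets. Batch many copies into one hypergraph under the labelling of Theorem 4. Any fixed extended network then fails to separate the query nodes by a fixed positive margin, in every copy, once the batch is large enough.

## 6 Fixed readouts at every order

A fixed linear reweighting of the slices does not avoid the one-layer collapse either. Let $C=A*h^0$ be one released layer with the product signal and one channel. For fixed weights $w$ on $\mathbb Z_N^T$, put $Z_w[i]=\sum_kw_kC[i,k]$. Let $w^{\rm sym}$ be the average of $w$ over permutations of its $T$ axes.

**Theorem 5 (Uniqueness of the sum).** *Let $N\ge M\ge3$, let $A$ be unnormalised, and let $\Sigma=\mathbb R_{\ge0}$. Then $Z_w$ is equivariant on all order-$M$ hypergraphs with $N$ nodes if and only if $w^{\rm sym}$ is constant. It vanishes identically if and only if $w^{\rm sym}=0$.*

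Proof: Appendix D.

## 7 Related work

The closest work is Anonymous (2026). It supplies the one-layer collapse, the closed form of the printed layer, the Pasch task and the conjecture settled here. Aksoy et al. (2024) and Jiang et al. (2026) study what is lost by methods that are defined through a clique expansion. In Theorem 1 that factorisation is the conclusion. The simulation of colour refinement by networks follows Xu et al. (2019) and Morris et al. (2019).

Node identifiers make graph networks universal (Loukas, 2020; Abboud et al., 2021). Soeteman et al. (2026) study graph networks whose decisions are invariant under real-valued identifiers. They prove collapse to colour refinement for continuous networks with strict acceptance, and local completeness for arbitrary combination functions. Here the labels enter as discrete shifts, and Theorems 1 and 2 hold even for discontinuous maps.

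Several proof devices have precedents. At $T=1$, the window argument is related to the theory of additive conserved quantities of lattice systems (Hattori and Takesue, 1991). Appendix B averages a quadratic function over equivalence classes, in the spirit of Lytchak and Radeschi (2018), and uses the Fourier proof of the periodic Liouville theorem (Kuchment and Pinchover, 2007). Appendix C adapts the address function of Boolean analysis (O'Donnell, 2014).

## 8 Limitations and future work

**Limitations.** Theorems 1 and 2 require equivariance for all features in $\Sigma$, including repeated values. Corollary 1 requires it of each network in the stack. The maps in (2) are shared across slices, and the tube axes are kept separate. Position-dependent parameters in deep networks, max readouts and non-polynomial spectral filters are not covered. Theorem 3 gives no explicit bound on the depth or on $p_0$, and makes no claim outside its class of inputs. Theorem 4 is asymptotic and uses exponentially many copies in $m$. We report no experiments.

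**Future work.** It remains open whether Theorem 3 extends from small components to bounded neighbourhoods of large connected hypergraphs, and whether its arithmetic condition is needed.

## 9 Conclusion

On nonnegative features, an equivariant T-Spectral network with a sum readout reduces to the clique expansion if it is unpadded, and is bounded by message passing if it is padded. Both statements hold at every depth and for every activation. A recognisable padding slice can remove the second limit, because it gives the convolution an origin that no relabelling can imitate.

## A Proofs of Theorem 2 and Corollary 1

**The idea.** Equivariance lets us choose the remaining window in (5). We choose it periodic, so that nodes with equal features act by equal shifts.

**Setting.** Put $b=|B|$, $\beta=2b^2$ and $R=L\beta$. Call $(\pi,\omega)$ *admissible* if $\pi:B\to[\beta]$ is injective and $\omega$ is an even window over $\Sigma$, with central letter $0$ and with letter $x_v$ at position $\pi(v)$ for each $v\in B$. Let $P_\pi$ be the polynomial of §3.1. For a linear combination $Y$ of constant windows, set

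$$
Q_{\pi,\omega}(Y)=P_\pi\big(Y+\tfrac12\langle0\rangle-\tfrac12\delta_\omega\big).
$$

Labelling $B$ by $1,\dots,b$ and applying Proposition 1 gives $Z_i=Q_{\pi,\omega}(X)$ for one admissible pair.

**Step 1: all admissible pairs give the same value.** Take two admissible pairs, and first let $N\ge13TR$. Let $Y_0$ count the $2R$ letters at positions $1,\dots,R$ of their two windows. Consider

$$
Y=Y_0+(N-2R)\langle0\rangle+\sum_{v\ne0}t_v\big(\langle v\rangle-\langle0\rangle\big),
$$

with nonnegative integers $t_v$ of sum at most $T$. This is the histogram of a feature assignment that extends $x|_B$. That assignment has enough letters to realise either pair by a labelling. By equivariance and Proposition 1, the two values $Q(Y)$ agree. By (I), they agree for all real $t$, and hence at $Y=X$.

In case (a) with smaller $N$, adding isolated nodes gives agreement at $X+n\langle0\rangle$ for all large $n$. By polynomiality it holds at $n=0$.

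**Step 2: a periodic choice.** List the distinct features on $B$ lexicographically as $z_1,\dots,z_s$, and write $c(z_t)=t$. Let $y^*$ be the even word of period $2s+1$ with $y^*_0=0$ and $y^*_t=z_t$ for $1\le t\le s$. Number the nodes $v$ of $B$ by $n=0,\dots,b-1$, and put

$$
\pi^*(v)=c(x_v)+n(2s+1)\le2b^2 .
$$

Then $(\pi^*,\omega_0(y^*))$ is admissible. By Step 1, $Z_i$ is a linear combination of values of $\Phi$ on $T$ words, each of which is constant or equal to $y^*$. The coefficients are determined by $X$.

**Step 3: only colours remain.** On such words every state has period $2s+1$ along each axis. We may therefore replace the shift $\pi^*(a_r)$ in (1) by $c(x_{a_r})$. By induction on $l$, the state $h^l[j,\cdot]$ at a node within $L-l$ steps of $i$ is a function of $\chi_l(j)$. Indeed, each term $h^{l-1}[\cdot]$ in (1) now depends only on the colours of its tuple, and tensor refinement records the total weight of each colour tuple.

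These functions depend only on the network, the chosen words and the list $z_1,\dots,z_s$. The list is determined by $\chi_L(i)$, because $A$ is nonnegative and so each round reveals the colours of all neighbours. This proves Theorem 2. □

**Proof of Corollary 1.** By (3), a released output is a function of the pair colour and the feature histogram. Theorem 2 gives the same statement for printed outputs and tensor colours. Induction along the stack proves that equivalent inputs are not separated.

Conversely, suppose a stack has computed the round-$l$ colours on both inputs. The equivariant network with output $\sum_ky_{k_1}=N^{T-1}\sum_vx_v$, applied to one-hot colours, determines their histogram. If the histograms differ, the inputs are separated. Otherwise we compute the next round as follows, writing $S=\sum_vx_v$.

The linear released layer returns $(\bar Ax)_iS^T$ in each channel. With one-hot colours, $S$ is positive and is the same on both inputs. The layer therefore gives the next pair colours.

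For the linear printed layer with one channel, evenness gives $\frac12\sum_{k=1}^N(y_{k-\pi(v)}+y_{k+\pi(v)})=S-x_v/2=:u_v$. This recovers the equivariant formula of Anonymous (2026),

$$
Z_i=\sum_{j,a}A[i,j,a]\,x_j\prod_ru_{a_r}.
$$

Let $x$ range over vectors that are constant on colour classes. The map $x\mapsto u$ is an invertible linear map of this space. The coefficients of the polynomial $f_i(u)=\sum_{j,a}A[i,j,a]u_j\prod_ru_{a_r}$ determine the sums recorded by tensor refinement, since $A[i,\cdot]$ is symmetric.

Use as coordinates the node mean $\lambda$ of $u$ and the vector $u-\lambda\mathbf 1$. Then $S=2N\lambda/(2N-1)$ and $x_j=2(S-u_j)$, so

$$
Z_i=2\Big(\frac{2N}{(2N-1)(M-1)}\,\lambda\,\partial_\lambda-1\Big)f_i .
$$

The operator annihilates $\lambda^e$ only if $2Ne=(2N-1)(M-1)$. That would require $2N\mid M-1$, which is impossible. Distinct polynomials $f_i$ thus give distinct polynomials $Z_i$, and a generic positive $x$ separates the finitely many that occur. □

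## B Proof of Theorem 3

**Setting.** Let $C$ be a twin-free component with node set $U$, $|U|\le b$. Let $\pi$ map $U$ into an abelian group so that the $2|U|$ *signed labels* $\pm\pi(a)$ are distinct. The *lift* is the weighted graph on cells $(j,k)$ in which, for $t=\pm\pi(a)$, a step $t$ leads from $(j,k)$ to $(l,k+t)$ with weight $A[j,l,a]/2$. The weights are symmetric.

Colour a cell by whether $k=0$. Refine the colours repeatedly by recording the total step weight into each colour. Cells, possibly in different lifts, are *alike* if their colours agree in every round. Alike cells send equal weight into each class of alike cells.

**The idea.** Far from $k=0$, the colour of a cell determines a quadratic form in $k$ up to bounded error. The increments of this form are linear in the steps, and so distinguish the labels.

**Lemma 3.** *Take lifts of twin-free components $C,C'$ over torsion-free groups. If $(i,0)$ and $(i',0)$ are alike, then $C\cong C'$.*

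*Proof.* Assume $|U|\ge|U'|$. The labels generate lattices $\Lambda$ and $\Lambda'$. Let $\mathcal X$ and $\mathcal X'$ be the connected components of the two cells in their lifts.

*Step 1: classes are finite.* From any cell, walk to an edge with label $a$, cross it back and forth with the same sign, and retrace the walk with opposite signs. This translates the cell by $\pm2\pi(a)$. Hence $\mathcal X$ is invariant under $2\Lambda$. It is therefore also invariant under $k\mapsto-k$, a reflection that preserves colours.

Let $\Delta$ be the graph distance to the cells with $k=0$. Then $\Delta+1$ is comparable to $|k|+1$, and $\Delta$ is constant on classes. So the classes in $\mathcal X\sqcup\mathcal X'$ are finite. By connectivity, each class meets both sides.

*Step 2: a class function of quadratic growth.* Let $K$ be the step operator divided by the degree, and let $E$ average over classes. The two operators commute, because the weights are symmetric and the total weight into each class is constant on classes.

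The function $(K-I)|k|^2$ is positive and depends only on the node $j$. The walk on $U$ is irreducible. So there are $\gamma>0$ and constants $c_j$ such that $q(j,k)=\gamma|k|^2+c_j$ satisfies $(K-I)q=1$. Define $q$ on $\mathcal X'$ in the same way, and put $f=Eq$. Then $f$ is constant on classes and $(K-I)f=1$. By Step 1, $f$ is comparable to $|k|^2$ for large $k$.

*Step 3: $f$ is a quadratic form up to $O(1)$.* Extend $f|_{\mathcal X}$ by zero to $U\times\Lambda$, and take its Fourier transform in $k$ as a distribution on the dual torus. At a character $\xi$, the operator $K$ becomes the matrix

$$
\hat K(\xi)[j,l]=\deg(j)^{-1}\sum_aA[j,l,a]\operatorname{Re}\xi(\pi(a)).
$$

If $\xi^2\ne1$, this matrix is dominated in modulus by an irreducible stochastic matrix, strictly in some entry. So $I-\hat K(\xi)$ is invertible.

The function $(K-I)f=\mathbf 1_{\mathcal X}$ is $2\Lambda$-periodic. Hence $\hat f$ is supported on the finite set $\{\xi^2=1\}$, and $f(j,\cdot)$ is a polynomial on each coset of $2\Lambda$. These polynomials are even and have degree at most two. Their quadratic parts form a harmonic function on the finite connected graph $\mathcal X/2\Lambda$, so they coincide. Thus $f=Q(k)+O(1)$ on $\mathcal X$, and likewise $f=Q'(k')+O(1)$ on $\mathcal X'$, with $Q$ and $Q'$ positive definite.

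*Step 4: matching the labels.* Write $Q(\cdot,\cdot)$ for the associated bilinear form. Choose a real vector $u$ such that $\ell(s)=Q(u,s)$ is injective on $\Lambda$. Take $k_n\in2\Lambda$ with $k_n/n\to u$, and cells $(i_n',k_n')\in\mathcal X'$ alike to $(i,k_n)$. Along a subsequence, $k_n'/n$ converges to some $u'$. Put $\ell'(s')=Q'(u',s')$.

Call two walks from these cells *matched* if their cells are alike at all times. Every walk from either cell has a matched walk from the other. For matched walks of length at most $b+1$, with total offsets $s$ and $s'$, Step 3 gives

$$
Q(k_n,s)=Q'(k_n',s')+O(1).
$$

There are finitely many such pairs of offsets. Fix $n$ so large that this forces $\ell(s)=\ell'(s')$. Matched steps $t,t'$ in these walks then satisfy $\ell(t)=\ell'(t')$.

Every signed label occurs in a walk of length at most $b$. Hence $\ell(\pm\pi(U))=\ell'(\pm\pi'(U'))$. The left side has $2|U|\ge2|U'|$ elements, so $\ell'$ is injective on signed labels. We obtain a bijection $\theta:U\to U'$ with $\ell'(\pi'(\theta a))=\pm\ell(\pi(a))$.

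*Step 5: matching the nodes.* Call $j$ and $j'$ *partners* if matched walks of length at most $b$ end at these nodes. From their end cells, each class reached is reached by a single signed label on each side, and these two labels correspond. Summing the weights of the classes reached by $\pi(a)$ gives

$$
\bar A[j,a]=\bar A'[j',\theta a]\qquad(a\in U). \tag{8}
$$

Every node has a partner, and rows are distinct on both sides. So partnership is a bijection $\rho:U\to U'$.

Now reach $j$ in at most $b-1$ steps. Alike cells one step further are again at partners. So each class reached contains exactly one neighbouring cell on each side, and equality of weights gives $A[j,l,a]=A'[\rho j,\rho l,\theta a]$.

Summing over $a$ and comparing with (8) shows that columns $\rho l$ and $\theta l$ of the symmetric matrix $\bar A'$ agree. Hence $\rho=\theta$, and this map is an isomorphism. □

**From lattices to cyclic groups.** We claim that there are $L$ and $p_0$ with the following property. Over cyclic groups whose order has no prime factor below $p_0$, the round-$L$ colour of $(i,0)$ determines the isomorphism class of $C$.

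Otherwise there are counterexamples with $L,p_0\to\infty$, and we may fix $C,C',i,i'$ along them. Let $J_n\subseteq\mathbb Z^U$ be the group of integer relations among the labels of $C$ in the $n$-th counterexample. Pass to a subsequence along which membership of each vector in $J_n$ stabilises, and let $J$ be the limit group.

The quotient $\mathbb Z^U/J$ is torsion-free, because each fixed positive integer is eventually coprime to the group order. The signed labels remain distinct in it. Each round's colour of $(i,0)$ depends on only finitely many membership tests, so it stabilises to the colour in the lift over $\mathbb Z^U/J$. Doing the same for $C'$ produces alike cells, and contradicts Lemma 3.

**The network.** The printed product (1) is the step operator of the lift over $\mathbb Z_{2N+1}$. Since $0\notin\Sigma$, the map $\phi_0$ can compute the initial colour $\mathbf 1[y_k=0]$. For $\Sigma=\{1\}$ this is $1-x_jy_k$.

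Only finitely many colours can occur in each round, over all $N$. One layer with one-hot states therefore computes each round. After $L$ rounds, form the state that equals the code $e_C$ at $k=0$ and is zero elsewhere. One more t-product gives $\frac12\bar A[i,a]\,e_C$ at $(i,\pi(a))$. Divide by $\deg(i)/2$, which is known after the first round. The readout is then $e_C$.

For $\Sigma=\{1\}$, every map is prescribed on a finite set, so ReLU perceptrons realise it exactly. □

## C Proof of Theorem 4

**The idea.** Within each copy, the labels differ by shifts that leave almost all of the tube word unchanged. The t-product then treats those labels as nearly equal.

**The labelling.** Identify both node sets with $\{0,\dots,q-1\}$ so that each node has the same pair colours in $H$ and $H'$. Let $N=mq^m$. Write $k\in\mathbb Z_N$ as $k=\alpha+mz$, where $0\le\alpha<m$ and $z$ has base-$q$ digits $z_0,\dots,z_{m-1}$. Put $v(k)=z_\alpha$.

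Index the copies by the positions $s$ with $v(s)=0$. Give node $v$ of copy $s$ the label $s+vmq^{\alpha(s)}$. This is a bijection, and position $k$ holds a copy of node $v(k)$.

Let $D=\{vmq^\alpha:0\le v<q,\ 0\le\alpha<m\}$. Adding an element of $D$ to a uniform $k$ preserves its residue modulo $m$. Including carries, it changes at most $1+\sum_{t\ge0}q^{-t}\le3$ digits on average. The residue is independent of the digits, so

$$
\Pr_k[v(k+d)\ne v(k)]\le3/m\qquad(d\in D). \tag{9}
$$

**An ideal network.** Define states $g(v,s,k)$ for all $s\in\mathbb Z_N$, starting from $x_v$. Keep the pointwise maps and slice means. Replace the t-product by $\sum_u\bar A[v,u]\,g(u,s,k-s\mathbf 1)$, and the lift by $\bar g(v(k_r),k_r)$. By induction, these states depend on $v$ only through its pair colours, and they are the same for $H$ and $H'$.

Write $\approx$ when the mean absolute difference over $k$ tends to zero as $m\to\infty$, uniformly in the other arguments. Let $e_r$ be the $r$-th unit vector. We claim that after each operation, for all $d\in D$:

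1. $h[(s,v),k]\approx g(v,s,k)$ for every copy $s$;
2. $g(v,s,k+de_r)\approx g(v,s,k)$ for every $s$ and every axis $r$;
3. $g(v,s+d,k)\approx g(v,s,k)$ for every $s$.

All states are bounded independently of $m$. Pointwise maps therefore preserve the claims, by uniform continuity. Slice means preserve them by the triangle inequality.

In copy $s$, a t-product shifts each axis by $s$ plus an element of $D$. So claims 1 and 2 for its input give claim 1 for its output. Claim 2 persists by translation invariance, and claim 3 follows from claims 2 and 3 for the input.

For a lift, position $k_r$ lies in a copy $s$ with $k_r-s\in D$. So claims 1 and 3 for the input give claim 1. Claim 2 follows from (9) and claim 3. The lifted state does not depend on $s$, which gives claim 3.

Claim 1 for $H$ and $H'$ proves the first assertion of the theorem.

**The inequality.** Given a labelling of $H$, label copy $t$ of the node labelled $a$ by $a+tq$. Every state on $nH$ is then the $q$-periodic extension of the state on $H$. So $F(H,x)_i$ is the output at each copy of $i$ under one labelling of $nH$, and it lies within $\sigma_F(H,x)$ of the output under the labelling above. The same holds for $H'$. Letting $m\to\infty$ gives (7). □

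## D Proof of Theorem 5

**Setting.** Identify $V$ with $\mathbb Z_N$. Let $(\tau x)_k=x_{k-1}$, and put $W(u)=\sum_kw_ku_{k_1}\cdots u_{k_T}$. Both $W$ and $Z_w$ depend only on $w^{\rm sym}$, and $W$ determines $w^{\rm sym}$. If $w^{\rm sym}\equiv c$, then $Z_w=c\,\bar Ax\,(\sum x)^T$. This is equivariant, and it vanishes only for $c=0$. It remains to show that equivariance forces $W=c(\sum u)^T$. All identities below are polynomial, so they extend to real $x$.

**The idea.** Pair edges force $W$ to be invariant under two reflections that act along the same direction but have different mirrors. A polynomial with this property is constant along that direction.

**Step 1: pair edges.** Let $e$ be any $M$-set. The order-$M$ tensor of a pair $\{a,b\}$ is the difference of the tensors of the hypergraphs $\{e,\{a,b\}\}$ and $\{e\}$. By linearity, $Z_w$ is equivariant on it. This tensor is proportional to $(\delta_a+\delta_b)^{\otimes M}-\delta_a^{\otimes M}-\delta_b^{\otimes M}$. Its output at $a$ is therefore proportional to

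$$
(x_a+x_b)\,W\big((\tau^a+\tau^b)x\big)-x_a\,W(\tau^ax).
$$

For a permutation $\sigma$, write $(\sigma x)_{\sigma(v)}=x_v$ and put

$$
E_a=W(\tau^{\sigma(a)}\sigma x)-W(\tau^ax),\qquad E_{ab}=W\big((\tau^{\sigma(a)}+\tau^{\sigma(b)})\sigma x\big)-W\big((\tau^a+\tau^b)x\big).
$$

Equivariance gives $x_aE_a=(x_a+x_b)E_{ab}=x_bE_b$ for all $a\ne b$. This common polynomial has degree at most $M-1<N$ and is divisible by all $N$ variables. Hence every $E_a$ and every $E_{ab}$ is zero.

**Step 2: two symmetric forms.** By $E_0=0$, the form $W$ is invariant under all permutations that fix $0$. Taking $\sigma=\tau$ shows that it is also invariant under $\tau^2$, which moves $0$. A point stabiliser is a maximal subgroup of the symmetric group, so $W$ is symmetric. This finishes the case $T=1$. We may now assume $N\ge4$.

Put $U(x)=W((1+\tau)x)$. This form is invariant under $\tau$. By $E_{01}=0$ it is also invariant under the transposition $(0\ 1)$. So $U$ is symmetric.

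**Step 3: two reflections.** With $u=(1+\tau)x$, let

$$
f(t)=U\big(x+t(\delta_0-\delta_1)\big)=W\big(u+t(\delta_0-\delta_2)\big).
$$

Symmetry of $U$ and of $W$ gives $f(t)=f(x_1-x_0-t)=f(u_2-u_0-t)$. So $f$ has period $x_2-x_{-1}$, which is nonzero for generic $x$ because $N\ge4$. A periodic polynomial is constant. Hence $U$ is constant along $\delta_0-\delta_1$, and by symmetry along every vector with sum zero. For a suitable $c$, the form $W-c(\sum u)^T$ therefore vanishes on the image of $1+\tau$.

For odd $N$, this image is all of $\mathbb R^N$. For even $N$, it is the hyperplane $\sum_k(-1)^ku_k=0$. By symmetry, the form then vanishes on $\frac12\binom N{N/2}\ge N-1>T$ distinct hyperplanes. Its degree is at most $T$, so it is zero. □
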